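\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Multi-Level Risk-Averse Duality by Tie-Breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Systems that offer several grades of service must meet several outage
constraints with one policy. Farzaneh and Simeone proved that an optimal such
policy maximizes a Lagrangian separately at each input. Their proof relies on
the convexity and compactness of set-valued integrals and on convex strong
duality. This paper proves the same theorem, under the same assumptions,
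without these results. We minimize the dual function first, and then break ties
among the pointwise maximizers by an induction that uses the intermediate value
theorem once per constraint. A worked example illustrates the construction.
\end{abstract}

%=============================================
\section{Introduction}
\label{sec:intro}
%=============================================

A wireless transmitter may be asked to deliver a high rate most of the time and
a lower rate almost always. Each promise is an average over operating
conditions, so the decisions taken in different conditions are coupled.
Farzaneh and Simeone~\cite{fs} formalized this problem for $K$ service levels,
extending the single-level theory of Kiyani et al.~\cite{kiyani}. Their main
result~\cite[Theorem~1]{fs} states that $K$ multipliers remove the coupling,
even though the problem is not convex.

The proof in~\cite{fs}, which is the only one we know for this result, studies
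the set of all achievable reliability--utility vectors. It takes from
Aumann~\cite{aumann} both the convexity and the compactness of this set,
obtains multipliers from Slater's condition, and converts an optimal vector
back into a policy. Most of the work lies in the cited results. Convexity rests
on Lyapunov's theorem, whose best-known short proof~\cite{lindenstrauss} uses
the Banach--Alaoglu and Krein--Milman theorems, and compactness needs a further
argument. Such methods go back at least to~\cite{ap}. For a related
single-constraint problem, Wang and Dobriban~\cite{wd} use a randomized
relaxation, Fenchel--Rockafellar duality, and derandomization.

We start instead from a minimizer of the dual function, which exists by
continuity and coercivity. What remains is to break ties among pointwise
maximizers so that the constraints hold. One short induction does this, and it
replaces the convexity, compactness, and strong duality theorems together.
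Beyond elementary analysis, we use only two standard measurability facts,
stated in Section~\ref{sec:ties}.

The ingredients have precedents. Shrinking a problem until its target reaches a
boundary, and then lowering the dimension, is an idea from geometric proofs of
Lyapunov's theorem; we recall it in particular from Artstein~\cite{artstein}.
Feinberg and Piunovskiy~\cite{fp} combine paths of deterministic policies with
dimension reduction for atomless Markov decision processes. Successive linear
tie-breaking appears in Olech~\cite{olech}, and the first step of our induction
is a form of Danskin's formula~\cite{danskin}. With one constraint, the
construction is the familiar switch between two maximizers, as in~\cite{wd}.
The contribution here is to run the induction on dual optimality itself. This
property passes from $n$ constraints to $n-1$, so the set of achievable vectors
never has to be examined.

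Section~\ref{sec:formulation} recalls the problem, and Section~\ref{sec:dual}
states the theorem. Section~\ref{sec:ties} presents the tie-breaking lemma,
which is illustrated in Section~\ref{sec:example}. The complete proof occupies
Appendices~\ref{app:lemma} and~\ref{app:theorem}.

%=============================================
\section{Problem Formulation}
\label{sec:formulation}
%=============================================

An agent sees an input $X\in\X$ with law $P_X$, takes an action $a(X)\in\A$,
and earns utility $u(a(X),Y)\in[0,u_{\max}]$, where $Y$ is a hidden state and
$u_{\max}<\infty$. We are given outage levels
$1>\alpha_1\geq\cdots\geq\alpha_K>0$ and weights $w_k\geq0$ that sum to one. At
input $x$, the best utility that action $a$ can guarantee with conditional
probability $\tau\in[0,1]$ is
\begin{equation}
Q_\tau(x;a)=\sup\bigl\{v\in[0,u_{\max}]:
\Pr[u(a,Y)\geq v\mid X=x]\geq\tau\bigr\}.
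\label{eq:quantile}
\end{equation}
Write $c=(1-\alpha_1,\ldots,1-\alpha_K)$ for the vector of reliability targets,
and set
\[
\T=\{t\in[0,1]^K:t_1\leq\cdots\leq t_K\},
\qquad
G(x,a,t)=\sum_{k=1}^K w_kQ_{t_k}(x;a)\in[0,u_{\max}].
\]
Inequalities between vectors are componentwise.

\begin{definition}[Multi-level risk-averse problem~\cite{fs}]
Over measurable policies $(a(\cdot),t(\cdot)):\X\to\A\times\T$, solve
\begin{equation}
\max\ \E[G(X,a(X),t(X))]
\qquad\text{s.t.}\qquad \E[t(X)]\geq c.
\label{eq:primal}
\end{equation}
\end{definition}

Problem~\eqref{eq:primal} is the subject of~\cite[Theorem~1]{fs}. It restates
the task, called RA-DPO in~\cite{fs}, of maximizing $\sum_kw_k\E[\nu_k(X)]$
over actions and certificates $u_{\max}\geq\nu_1\geq\cdots\geq\nu_K\geq0$ with
$\Pr[u(a(X),Y)\geq\nu_k(X)]\geq c_k$. Indeed, the supremum
in~\eqref{eq:quantile} is attained by left continuity, so a feasible $(a,t)$
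gives feasible certificates $\nu_k(x)=Q_{t_k(x)}(x;a(x))$. Conversely, the
conditional coverages $t_k(x)$ of feasible certificates are feasible
for~\eqref{eq:primal} and satisfy $Q_{t_k(x)}(x;a(x))\geq\nu_k(x)$.

We assume the regularity conditions of~\cite[Appendix~B]{fs}:
\begin{itemize}
\item[(i)] $P_X$ is a non-atomic law on a standard Borel space $\X$;
\item[(ii)] $\A$ is a nonempty compact subset of a Euclidean space;
\item[(iii)] $G$ is jointly measurable, and $G(x,\cdot,\cdot)$ is upper
semicontinuous on $\A\times\T$ for all $x$ outside a Borel null set $\X_0$.
\end{itemize}
Measurable means Borel. Completing $P_X$ would change nothing, since $G$ is
then Borel once a null set of inputs is added to $\X_0$.

%=============================================
\section{Dual Formulation}
\label{sec:dual}
%=============================================

For $\beta\in\R^K$, define the dual function
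\begin{equation}
d(\beta)=\E\Bigl[\max_{(a,t)\in\A\times\T}
\bigl\{G(X,a,t)+\beta\cdot(t-c)\bigr\}\Bigr].
\label{eq:dual}
\end{equation}
The following result is~\cite[Theorem~1]{fs}, together with the zero duality
gap and complementary slackness obtained in its proof.

\begin{theorem}
\label{thm:main}
Under conditions (i)--(iii), the function $d$ attains its minimum over
$\beta\geq0$. For every minimizer $\beta^*$, problem~\eqref{eq:primal} has an
optimal solution such that
\begin{equation}
(a^*(x),t^*(x))\in\argmax_{(a,t)\in\A\times\T}
\bigl\{G(x,a,t)+\beta^*\cdot t\bigr\}
\qquad\text{for all }x\notin\X_0.
\label{eq:pointwise}
\end{equation}
Its value is $d(\beta^*)$, and $\beta_k^*\bigl(\E[t_k^*(X)]-c_k\bigr)=0$ for
every $k$.
\end{theorem}

Only the inputs in $\X_0$, where the maximum need not exist, are excluded
from~\eqref{eq:pointwise}. The theorem is derived in
Appendix~\ref{app:theorem} from the lemma of the next section.

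%=============================================
\section{Tie-Breaking Formulation}
\label{sec:ties}
%=============================================

Let $\Z$ be a compact metric space. A \emph{menu} $M$ assigns to each
$x\in\X$ a nonempty compact set $M(x)\subseteq\Z$, in such a way that
$\{(x,z):z\in M(x)\}$ is Borel. We use the following two facts.
\begin{itemize}
\item[(F1)] Every uncountable standard Borel space is Borel isomorphic to
$(0,1]$ \cite[Theorem~15.6]{kechris}.
\item[(F2)] If $M$ is a menu and $f:\X\times\Z\to\R$ is Borel and upper
semicontinuous in $z$, then there is a Borel map $z_0$ with
$z_0(x)\in\argmax_{z\in M(x)}f(x,z)$ for all $x$ \cite[Corollary~1]{bp}.
\end{itemize}
Fact (F2) is the measurable maximum theorem, a version of which is also used
in~\cite{fs}. It shows that the maximum value $f(x,z_0(x))$ is Borel, and hence
that the sets of maximizers again form a menu. This covers the measurability of
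every maximum below.

The lemma states that if no price $h$ on a residual $g$ can lower the expected
maximum, then ties can be broken so that the residual has mean zero.

\begin{lemma}
\label{lem:ties}
Assume (i), and let $M$ be a menu. Let $f:\X\times\Z\to\R$ and
$g:\X\times\Z\to\R^n$ be bounded and Borel, with $f$ upper semicontinuous and
$g$ continuous in $z$. Suppose that
\begin{equation}
\E\Bigl[\max_{z\in M(X)}\{f(X,z)+h\cdot g(X,z)\}\Bigr]
\geq\E\Bigl[\max_{z\in M(X)}f(X,z)\Bigr]
\qquad\text{for all }h\in\R^n.
\label{eq:hyp}
\end{equation}
Then there is a Borel map $z^*$ with $z^*(x)\in\argmax_{z\in M(x)}f(x,z)$ for
all $x$ and $\E[g(X,z^*(X))]=0$.
\end{lemma}

The proof, given in Appendix~\ref{app:lemma}, commits to an arbitrary maximizer
on a growing set of inputs. It stops when some linear combination of the mean
residuals can only just reach zero. That combination becomes the new objective,
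and one constraint disappears.

The lemma accounts for the work that~\cite{fs} delegates to~\cite{aumann}. To
see this, let $\Z\subset\R^n$, and let $S$ be the set of means of Borel
selections from $M$. If $v$ lies in the closed convex hull of $S$,
then~\eqref{eq:hyp} holds with $f=0$ and $g(x,z)=z-v$, so $v\in S$. The
convexity and compactness of $S$ thus come out as by-products.

%=============================================
\section{Worked Example}
\label{sec:example}
%=============================================

Let $K=1$, $\alpha_1=1/4$, and $u_{\max}=1$. Take $X$ uniform on $(0,1]$ and a
single action, whose utility is a fair Bernoulli variable independent of $X$.
Then $G=1$ for $t\leq1/2$ and $G=0$ otherwise, so
$d(\beta)=\max\{1-\beta/4,\ \beta/4\}$ for $\beta\geq0$. Hence $\beta^*=2$, and
at every input the maximizers in~\eqref{eq:pointwise} are $t=1/2$ and $t=1$.
Always choosing the first is infeasible, and always choosing the second has
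value $0$. Thus, here as in~\cite{fs}, the theorem concerns a suitable choice
of maximizers rather than an arbitrary one.

Now commit to $t=1$ on $(0,s]$. The lowest mean reliability still available
among the maximizers is $(1+s)/2$, which reaches the target $3/4$ at $s=1/2$.
The remaining inputs must then take $t=1/2$. The resulting policy is feasible
and has value $1/2=d(\beta^*)$.

%=============================================
\section{Conclusion}
\label{sec:conclusion}
%=============================================

We have proved the multi-level duality theorem of~\cite{fs} by minimizing the
dual function and breaking ties, with one threshold per constraint.
Non-atomicity serves only to make the motion of each threshold continuous. The
choice of thresholds and tie-breaking directions depends on $P_X$, and their
estimation from finitely many samples is not addressed here.

\appendix
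%=============================================
\section{Proof of Lemma~\ref{lem:ties}}
\label{app:lemma}
%=============================================

By (i) and (F1), we may take $\X=(0,1]$, and $s\mapsto\Pr[X\leq s]$ is then
continuous. Let $\bar f(x)$ be the maximum of $f(x,\cdot)$ over $M(x)$, let
$N(x)$ be the menu of maximizers, and let $z_0(x)\in N(x)$ be Borel, as
in (F2). We argue by induction on $n$, for all $M$, $f$, and $g$ at once. If
$n=0$, take $z^*=z_0$. Now let $n\geq1$, and let $C$ bound the Euclidean norm
$\|g\|$.

\medskip\noindent\emph{Step 1: Restrict to the ties.}
We claim that
\begin{equation}
\E\Bigl[\max_{z\in N(X)}h\cdot g(X,z)\Bigr]\geq0
\qquad\text{for all }h\in\R^n.
\label{eq:ties}
\end{equation}
For $j=1,2,\ldots$, put
\[
\varphi_j(x)=\max_{z\in M(x)}
\bigl\{j\,(f(x,z)-\bar f(x))+h\cdot g(x,z)\bigr\}.
\]
These functions are non-increasing in $j$ and satisfy
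$|\varphi_j|\leq C\|h\|$. Applying~\eqref{eq:hyp} to $h/j$ gives
$\E[\varphi_j(X)]\geq0$. For fixed $x$, a point $z_j$ attaining $\varphi_j(x)$
satisfies
\[
f(x,z_j)\geq\bar f(x)-2C\|h\|/j
\qquad\text{and}\qquad
\varphi_j(x)\leq h\cdot g(x,z_j).
\]
Let $z\in M(x)$ be a cluster point of $(z_j)$. The first inequality and upper
semicontinuity give $z\in N(x)$, and the second gives
$\lim_j\varphi_j(x)\leq h\cdot g(x,z)$. Bounded convergence
yields~\eqref{eq:ties}.

\medskip\noindent\emph{Step 2: Commit until a direction is tight.}
For $s\in[0,1]$, define a menu $N_s$ and a function $\psi_s$ by
\[
N_s(x)=\begin{cases}\{z_0(x)\},&x\leq s,\\ N(x),&x>s,\end{cases}
\qquad
\psi_s(h)=\E\Bigl[\max_{z\in N_s(X)}h\cdot g(X,z)\Bigr].
\]
Each $\psi_s$ is $C$-Lipschitz, so $m(s)=\min_{\|h\|=1}\psi_s(h)$ is attained.
The function $m$ is continuous, because
$|m(s)-m(s')|\leq2C\Pr[s<X\leq s']$ for $s<s'$. We have $m(0)\geq0$
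by~\eqref{eq:ties}, and $m(1)\leq0$ because $\psi_1$ is linear. Hence $m(s)=0$
for some $s$. Since $\psi_s$ is positively homogeneous, a minimizing unit
vector $e$ satisfies
\begin{equation}
\psi_s(h)\geq0=\psi_s(e)\qquad\text{for all }h\in\R^n.
\label{eq:tight}
\end{equation}

\medskip\noindent\emph{Step 3: Drop a constraint.}
Relabel the coordinates so that $e_n\neq0$. Taking $h=e+(h',0)$ with
$h'\in\R^{n-1}$ in~\eqref{eq:tight} gives exactly hypothesis~\eqref{eq:hyp} for
the menu $N_s$, the objective $e\cdot g$, and the residual
$(g_1,\ldots,g_{n-1})$. By induction, there is a Borel map $z^*$ that maximizes
$e\cdot g(x,\cdot)$ over $N_s(x)\subseteq N(x)$ at every $x$ and has
$\E[g_i(X,z^*(X))]=0$ for $i<n$. Finally,
\[
e_n\,\E[g_n(X,z^*(X))]=\E[e\cdot g(X,z^*(X))]=\psi_s(e)=0,
\]
so the last coordinate has mean zero as well. \qed

%=============================================
\section{Proof of Theorem~\ref{thm:main}}
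\label{app:theorem}
%=============================================

Set $G=0$ for $x\in\X_0$, which affects neither~\eqref{eq:primal}
nor~\eqref{eq:dual}. Since $|t_k-c_k|\leq1$, we have
\begin{equation}
|d(\beta)-d(\beta')|\leq\|\beta-\beta'\|_1
\qquad\text{for all }\beta,\beta'\in\R^K.
\label{eq:lip}
\end{equation}
Choosing $t=(1,\ldots,1)$ in~\eqref{eq:dual} gives
$d(\beta)\geq\sum_k\alpha_k\beta_k$. As every $\alpha_k$ is positive, $d$
attains its minimum over $\beta\geq0$. Let $\beta^*$ be any minimizer.

Introduce a slack vector $\sigma$ by setting
\[
z=(a,t,\sigma)\in\Z=\A\times\T\times[0,1]^K,
\qquad g(z)=t-c-\sigma.
\]
Let $\beta\in\R^K$, and let $\beta^+$ be its componentwise positive part.
Maximizing over $\sigma$ and using~\eqref{eq:lip}, we find
\[
\E\Bigl[\max_{z\in\Z}\{G(X,a,t)+\beta\cdot g(z)\}\Bigr]
=d(\beta)+\|\beta-\beta^+\|_1\geq d(\beta^+)\geq d(\beta^*),
\]
with equality at $\beta=\beta^*$. This is hypothesis~\eqref{eq:hyp} for
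$M(x)=\Z$, $f=G+\beta^*\cdot g$, and $h=\beta-\beta^*$.
Lemma~\ref{lem:ties} therefore gives a Borel pointwise maximizer
$(a^*,t^*,\sigma^*)$ of $f$ with
\[
\E[t^*(X)]-c=\E[\sigma^*(X)]\geq0.
\]
In particular, $(a^*,t^*)$ is feasible. The slack enters $f$ only through the
term $-\beta^*\cdot\sigma$. Hence $(a^*,t^*)$ satisfies~\eqref{eq:pointwise},
and $\beta_k^*\sigma_k^*(x)=0$ for all $k$ and $x$, which gives
$\beta_k^*(\E[t_k^*(X)]-c_k)=0$.

Finally, every feasible policy $(a,t)$ obeys
\[
\E[G(X,a(X),t(X))]
\leq\E\bigl[G(X,a(X),t(X))+\beta^*\cdot(t(X)-c)\bigr]
\leq d(\beta^*).
\]
For $(a^*,t^*)$, the first inequality is an equality by complementary
slackness, and the second by~\eqref{eq:pointwise}. So $(a^*,t^*)$ is optimal,
with value $d(\beta^*)$. \qed

%=============================================
\end{document}
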